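# Onsager-Machlup Emission Functions Without Local Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topological hidden Markov model takes its emission function from small ball ratios of a Gaussian measure on a locally convex space. For the balls of a norm, these ratios converge to $\exp(-|h|_H^2/2)$ on the Cameron-Martin space $H$. We show that local convexity cannot be removed. For each $0<p<1$, we determine all everywhere finite limits on $H$ that occur for Gaussian measures on $p$-Banach spaces. They are the functions $\exp(-|h|_H^2/2)M(h)$, where $M$ is a continuous moment generating function of a symmetric cylindrical law. Examples are the constant $1$ and $\exp(+|h|_H^2/2)$. For Wiener measure on $L^p[0,1]$, $0<p<1$, and smooth shifts with $h(0)=h'(1)=0$, the classical formula holds for all equivalent continuous quasi-norms if and only if $p>2/5$. Lastly, using the solution of Talagrand's convexity problem, we prove the classical formula in any $p$-Banach space when the ratios are at most $C\exp(C|h|_H^2)$ uniformly in the radius. The exponent $2$ cannot be increased.

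**Contents.** 1 Introduction · 2 Prescribed Emission Functions · 3 Wiener Measure on $L^p$ · 4 Theoretical Guarantees · 5 Future Investigations

## 1 Introduction

A hidden Markov model needs a function that scores each observation under each state. In finite dimensions this is a density. For functional data, Kashlak, Loliencar and Heo (2022) replace it with the Onsager-Machlup functional of a Gaussian measure $\gamma$. Their topological hidden Markov model (THMM) scores an observation $O_t$ under a state with mean $h_j$ by $b(O_t-h_j)$, where
$$
b(h)=\lim_{\varepsilon\to0}\frac{\gamma(V_\varepsilon+h)}{\gamma(V_\varepsilon)},\qquad V_\varepsilon=\{x:q(x)\le\varepsilon\}. \tag{1}
$$
They work in an arbitrary locally convex space. When $q$ is a norm, their algorithms and guarantees rest on the identity
$$
b(h)=\exp(-|h|_H^2/2),\qquad h\in H. \tag{2}
$$

Identity (2) goes back to Borell (1977). It was developed by Shepp and Zeitouni (1992), and Bogachev (1998, Corollary 4.7.8) gives the version for measurable seminorms. Capitaine (1995) and Lyons and Zeitouni (1999) treat diffusions under wide classes of norms. The identity also underlies maximum a posteriori estimation in Banach spaces (Dashti et al., 2013; Lambley, 2023). For non-Gaussian measures, the limit can depend on the metric (Ayanbayev et al., 2022) or be highly degenerate (Lambley, Sullivan and Taylor, 2026). We know of no earlier example in which a Gaussian measure and the dilates of one bounded symmetric neighbourhood of zero give a finite limit other than (2).

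Neither side of (2) mentions convexity. Moreover, in finite dimensions (2) holds for every quasi-norm, since the density is continuous. One might therefore expect the THMM to extend to spaces such as $L^p$ with $p<1$. The following work shows how far such an extension can go.

Our main result, Theorem 2.4, characterizes the finite functions on $H$ that arise from (1) in $p$-Banach spaces. At $p=1$ there is one such function. For every $p<1$ there is a large class, which does not depend on $p$. It contains an emission function that ignores the data, and another for which the Viterbi algorithm selects the farthest state mean.

The spaces in that theorem are built for the purpose. Section 3 finds the same phenomenon for Brownian motion and smooth shifts, which are the shifts that occur after Gaussian kernel smoothing. When $p<2/5$, every function in the class is attained on smooth shifts by a continuous quasi-norm arbitrarily close to that of $L^p$. When $p>2/5$, no equivalent continuous quasi-norm changes the limit at a smooth shift with $h'(1)=0$.

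Section 4 proves that a weak form of Anderson's inequality is enough for (2) in every $p$-Banach space. The proof uses a theorem of Hua, Song and Tudose (2026), and our examples show that the exponent in the hypothesis is optimal. Open problems are discussed in Section 5.

### 1.1 Definitions and Notation

**Definition 1.1 (Quasi-norm, $p$-norm).** Let $q$ be a function on a real vector space with $q(x)>0$ for $x\ne0$ and $q(cx)=|c|q(x)$. It is a *quasi-norm* if $q(x+y)\le C(q(x)+q(y))$ for some $C$. It is a *$p$-norm*, $0<p\le1$, if $q(x+y)^p\le q(x)^p+q(y)^p$. A *$p$-Banach space* is a $p$-normed space that is complete in the metric $q(x-y)^p$.

Throughout, $g=(g_1,g_2,\ldots)$ is a sequence of independent standard normal variables and $|\cdot|$ is the norm of $\ell^2$. We regard $\mathbb R^n$ as the first $n$ coordinates of $\ell^2$, with projection $P_n$.

A $p$-Banach space may have no nonzero continuous linear functionals, so we define Gaussian measures by series. Let $(X,q)$ be a $p$-Banach space, and let $x_i\in X$ be such that $Sg=\sum_i g_ix_i$ converges almost surely. Let $\sigma_n$ be the least number with
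$$
\mathrm P\Big(q\Big(\sum_{n<i\le n'}g_ix_i\Big)>\sigma_n\Big)\le\frac1{10}\quad\text{for all }n'>n .
$$
Then $\sigma_0<\infty$ and $\sigma_n\to0$.

If $|h|\le1$, the laws of $g$ and $g+h$ are within $2/5$ in total variation. So, with positive probability, the sums over $n<i\le n'$ for both sequences have $p$-norm at most $\sigma_n$. Subtracting them gives
$$
q\Big(\sum_{n<i\le n'}h_ix_i\Big)\le2^{1/p}\sigma_n .
$$
Hence $Sh=\sum h_ix_i$ converges uniformly on the unit ball of $\ell^2$. In particular, $S$ maps weakly convergent sequences to convergent sequences.

**Definition 1.2 (Gaussian measure).** If $S$ is injective on $\ell^2$, the law $\gamma$ of $Sg$ is a *Gaussian measure* on $X$, with *Cameron-Martin space* $H=S(\ell^2)$. We identify $H$ with $\ell^2$, so that $|h|_H=|h|$.

On a separable Banach space, these are the usual centred Gaussian measures with infinite dimensional Cameron-Martin space.

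### 1.2 Onsager-Machlup Functional

Splitting the series into an independent head and tail shows that $\gamma(V_\varepsilon)>0$. The Cameron-Martin formula for $g$ and the symmetry of $V_\varepsilon$ give
$$
\frac{\gamma(V_\varepsilon+h)}{\gamma(V_\varepsilon)}=e^{-|h|^2/2}J_\varepsilon(h),\qquad
J_\varepsilon(h)=\mathrm E\big[e^{\langle h,g\rangle}\,\big|\,q(Sg)\le\varepsilon\big]. \tag{3}
$$
Thus (2) says that $J_\varepsilon\to1$. The following functions will turn out to be the possible limits.

**Definition 1.3 (Admissible function).** A function $M:\ell^2\to[1,\infty)$ is *admissible* if it is continuous and its restriction to each $\mathbb R^n$ is the moment generating function of a symmetric probability measure.

Examples are $\cosh\langle u,h\rangle$ for $u\in\ell^2$, and $\exp(\langle Bh,h\rangle/2)$ for a bounded operator $B\ge0$.

**Lemma 1.4.** *Let $M$ be admissible and $n,k\ge1$. There are $u_1,\ldots,u_m\in\mathbb R^n$ such that $L^0(h)=m^{-1}\sum_i\cosh\langle h,u_i\rangle$ satisfies $L^0(h)\le M(P_nh)$ for all $h$, and $L^0(h)\ge M(P_nh)-1/k$ for $|h|\le k$.*

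*Proof.* Realize the measure on $\mathbb R^n$ as a random vector on $[0,1]$. Let $u_i$ be its averages over the $m=2^l$ dyadic intervals. By Jensen's inequality, martingale convergence and Fatou's lemma, $L^0$ increases to $M$ on $\mathbb R^n$ as $l\to\infty$. The convergence is locally uniform by Dini's theorem. ∎

## 2 Prescribed Emission Functions

Fix $0<p<1$. We build a $p$-norm by adding two blocks of coordinates at each stage. The first block creates vectors of small $p$-norm whose leading coordinates are prescribed. The second block moves almost all the mass of a small ball close to those vectors.

The first step is in the spirit of the needle points of Roberts (1977); see also Kalton, Peck and Roberts (1984). The second borrows the use of blocks of rapidly growing dimension from the counterexamples to the density theorem of Preiss (1981) and Preiss, Riss and Tišer (2021).

### 2.1 Finite Dimensional Extensions

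Fix $\alpha>2$ and put $\beta=\alpha/(\alpha-1)\in(1,2)$. Given $u_1,\ldots,u_m\in\mathbb R^n$ and $R>2\max|u_i|$, let $N=\lceil\exp(R^\beta)\rceil$. Denote the next $mN$ coordinate vectors by $f_{ij}$, $i\le m$, $j\le N$, and set
$$
v_{ij}=u_i+R_if_{ij},\qquad R_i=\sqrt{R^2-|u_i|^2}\in[R/2,R].
$$
The vectors $\pm v_{ij}$ are distinct and have length $R$. Let $L$ be the moment generating function of the uniform distribution on them, and let $L^0$ be as in Lemma 1.4.

**Lemma 2.1.** *Let $q$ be a $p$-norm on $\mathbb R^n$ and $\theta>0$. There is a constant $K$, independent of $R$, and an extension of $q$ to a $p$-norm $\tilde q$ on $\mathbb R^n\oplus\mathbb R^{mN}$ such that*
$$
\tilde q(v_{ij})\le\theta,\qquad \tilde q(w)\le\omega(w):=K\|w\|_\infty/R\quad(w\in\mathbb R^{mN}).
$$
*Furthermore, $|L(h)/L^0(h)-1|\le\exp(-R^\beta/4)$ for $|h|\le R^{\beta-1}/8$, and $L(h)\le2L^0(h)\exp((8|h|)^\alpha)$ for all $h$.*

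*Proof.* Choose $C>0$, independent of $N$, with $q(\sum t_{ij}u_i)\le C\|t\|_1$ for all arrays $t$. Since $p<1$, we can choose $K$ with $\theta^p(K/2C)^{1-p}\ge C^p$. Define
$$
\tilde q(x)^p=\inf\Big\{q(z)^p+\omega(w)^p+\theta^p\sum|t_{ij}|^p:\ x=z+w+\sum t_{ij}v_{ij}\Big\},
$$
where $z\in\mathbb R^n$ and $w\in\mathbb R^{mN}$. The quantity being minimized dominates a positive multiple of $|x|^p$. So $\tilde q$ is a $p$-norm, and it satisfies the two displayed bounds.

Suppose that $x\in\mathbb R^n$. Then $w=-\sum t_{ij}R_if_{ij}$, so $\omega(w)\ge K\|t\|_\infty/2$. If $C\|t\|_1\le K\|t\|_\infty/2$, then $q(\sum t_{ij}u_i)\le\omega(w)$. Otherwise,
$$
\theta^p\sum|t_{ij}|^p\ge\theta^p\|t\|_1\|t\|_\infty^{p-1}\ge\theta^p(K/2C)^{1-p}\|t\|_1^p\ge q\Big(\sum t_{ij}u_i\Big)^p .
$$
As $x=z+\sum t_{ij}u_i$, the quantity being minimized is at least $q(x)^p$ in both cases. Hence $\tilde q$ extends $q$.

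For the last claims, use $|\cosh(a+c)/\cosh a-1|\le|c|e^{|c|}$ and the Cauchy-Schwarz inequality to get
$$
|L(h)/L^0(h)-1|\le R|h|e^{R|h|}N^{-1/2}\le\exp(2R|h|-R^\beta/2).
$$
This proves both claims for $|h|\le R^{\beta-1}/8$. For larger $|h|$, we have $L\le L^0e^{R|h|}$ and $R|h|\le(8|h|)^\alpha$. ∎

For a standard Gaussian $w$, the norm $\|w\|_\infty$ is of order $R^{\beta/2}=o(R)$. Therefore $\omega(w)\to0$ in probability as $R\to\infty$.

For a $p$-norm $q$ on $\mathbb R^n$ and $h\in\ell^2$, write
$$
J^q_\varepsilon(h)=\mathrm E\big[e^{\langle h,g\rangle}\,\big|\,q(P_ng)\le\varepsilon\big].
$$
We also set
$$
a_k=\frac1{2k},\qquad I_k=\Big[\frac1{2k+1},\frac1{2k-1}\Big],\qquad \Delta_k(h)=\frac{|h|}k+2|h-P_kh|^2 .
$$

**Lemma 2.2.** *Let $n\ge k\ge2$ and let $q$ be a $p$-norm on $\mathbb R^n$. Let $\mathcal V\subset\mathbb R^n$ be a finite symmetric set of vectors of common length $R$, with $q\le a_k/2$ on $\mathcal V$. Let $L$ be the moment generating function of the uniform distribution on $\mathcal V$, and put*
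$$
F^\pm(h)=L\big((1\pm2/k)h\big)e^{\pm\Delta_k(h)}.
$$
*For all large $D$, $q$ extends to a $p$-norm $q'$ on $\mathbb R^n\oplus\mathbb R^D$ with the following properties, where $s(y)=|y|/\sqrt D$.*

1. *$q(z)\le q'(z,y)\le\max\{q(z),a_ks(y)\}$.*
2. *For $\varepsilon\in I_k$, we have $\min\{F^-,e^{-\Delta_k}J^q_\varepsilon\}\le J^{q'}_\varepsilon\le\max\{F^+,J^q_\varepsilon\}$.*
3. *For $\varepsilon\in I_{k+1}$, we have $(1-1/k)F^-(h)\le J^{q'}_\varepsilon(h)\le F^+(h)+e^{|h|^2}/k$.*

*Proof.* Write $a=a_k$ and $s=s(y)$. Choose $0<\rho\le1/(2k)$ so that the closed Euclidean balls of radius $\rho$ about the points of $\mathcal V$ are disjoint and $q\le3a/4$ on them. For $0<\kappa\le a/(4\rho)$, define
$$
\psi(z,y)=as-\kappa\Big(\rho s-\min_{v\in\mathcal V}|z-sv|\Big)_+,\qquad q'(z,y)=\max\{q(z),\psi(z,y)\}.
$$
The function $\psi$ is absolutely homogeneous, and $(a-\kappa\rho)s\le\psi\le as$. This gives property 1.

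*The triangle inequality.* Let $x=(z,y)$ and $x'=(z',y')$ with $q'(x')\le q'(x)$. Then
$$
\psi(x+x')\le\psi(x)+as(y')+\kappa\big(|z'|+(\rho+R)s(y')\big)\le q'(x)+(1+C\kappa)q'(x'),
$$
where $C$ does not depend on $\kappa$ or $D$. Take $\kappa$ so small that $1+C\kappa\le2^{1/p}-1$. Concavity of $t\mapsto(1+t^p)^{1/p}$ gives $1+(2^{1/p}-1)t\le(1+t^p)^{1/p}$ on $[0,1]$. Hence $\psi(x+x')^p\le q'(x)^p+q'(x')^p$, and $q'$ is a $p$-norm.

*The shape of a ball.* Let $\varepsilon\in I_k\cup I_{k+1}$. The ball $\{q'\le\varepsilon\}$ is the disjoint union of
$$
E_0=\{q(z)\le\varepsilon,\ as\le\varepsilon\},\qquad
E_1=\Big\{as>\varepsilon,\ \min_{v}|z-sv|\le\rho s-\frac{as-\varepsilon}\kappa\Big\}.
$$
The constraint on $q(z)$ is automatic on $E_1$, because there $q(z)\le3as/4\le\psi\le\varepsilon$. On $E_1$ we also have $\varepsilon/a<s\le\varepsilon/(a-\kappa\rho)$. After decreasing $\kappa$, this implies $|s-1|\le2/k$. From now on $\kappa$ is fixed.

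Let $(z,y)$ be standard Gaussian, and let $h_y$ be the component of $h$ in $\mathbb R^D$. Given $s$, the vector $y$ is uniform on a sphere. So $\mathrm E[e^{\langle h_y,y\rangle}\mid s]$ increases with $s$ and lies in $[1,e^{s^2|h_y|^2/2}]$. In particular, its average over $\{as\le\varepsilon\}$ lies in $[1,e^{|h_y|^2/2}]$, and
$$
e^{-\Delta_k(h)}J^q_\varepsilon(h)\le\mathrm E[e^{\langle h,g\rangle}\mid E_0]\le J^q_\varepsilon(h).
$$

Given $y$, the section of $E_1$ is a disjoint union of Euclidean balls of the same radius, which is at most $1/k$. Their centres $sv$ have the same length, so the balls have equal Gaussian measure. Since $L(sh)$ increases with $s\ge0$, we get
$$
F^-(h)\le\mathrm E[e^{\langle h,g\rangle}\mid E_1]\le F^+(h).
$$
Property 2 follows, as $J^{q'}_\varepsilon$ is a convex combination of these two conditional expectations.

*The weights.* For $\varepsilon\in I_{k+1}$, the number $\sigma=\varepsilon/a$ ranges over a compact subset of $(0,1)$. There are $\delta,c>0$, independent of $D$ and $\varepsilon$, such that $\sigma+2\delta<1$ and
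$$
\mathrm P(E_1)\ge c\,\mathrm P(\sigma+\delta\le s\le\sigma+2\delta),\qquad \mathrm P(E_0)\le\mathrm P(s\le\sigma).
$$
Indeed, for small $\delta$ the balls in these sections have radii bounded below and bounded centres. The density of $s$ is proportional to $s^{-1}(se^{-s^2/2})^D$, and $se^{-s^2/2}$ is strictly increasing on $(0,1)$. Hence $\mathrm P(E_0)/\mathrm P(E_1)\to0$ as $D\to\infty$, uniformly in $\varepsilon\in I_{k+1}$. Property 3 follows, because $J^q_\varepsilon(h)\le e^{|h|^2/2}/\mathrm P(q(z)\le1/(2k+3))$. ∎

We also need later stages to leave the larger balls almost unchanged. For nonnegative random variables, let
$$
d_a(Q,Q')=\mathrm E\min\{1,|\max(Q,a)-\max(Q',a)|\}.
$$
This is a pseudometric, and it is nonincreasing in $a$.

**Lemma 2.3.** *Let $Q=q(P_ng)$ for a $p$-norm $q$, and let $0<a<a'$ and $\eta>0$. If $d_a(Q,Q')$ is small enough, then*
$$
\big|\mathrm E[e^{\langle h,g\rangle}\mid Q'\le\varepsilon]-J^q_\varepsilon(h)\big|\le\eta e^{|h|^2}\qquad\text{for all }\varepsilon\ge a',\ h\in\ell^2 .
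$$

*Proof.* The distribution function of $Q$ is uniformly continuous and is positive at $a'$. So the symmetric difference $E$ of $\{Q\le\varepsilon\}$ and $\{Q'\le\varepsilon\}$ has probability tending to zero with $d_a(Q,Q')$, uniformly in $\varepsilon\ge a'$. Now use $\mathrm E[e^{\langle h,g\rangle};E]\le e^{|h|^2}\mathrm P(E)^{1/2}$. ∎

### 2.2 Characterization of the Limits

**Theorem 2.4.** *Let $0<p<1$ and $b:\ell^2\to\mathbb R$. The following are equivalent.*

1. *There is a Gaussian measure on a separable $p$-Banach space for which the limit (1) exists and equals $b(h)$ for every $h\in H$.*
2. *$b(h)=e^{-|h|^2/2}M(h)$ for an admissible $M$.*

*If in addition $M(h)\le e^{C_0|h|^2}$ for some $C_0$, then for any given $\alpha>2$ the example can be chosen so that, for some $C$,*
$$
\gamma(V_\varepsilon+h)\le Ce^{C|h|^\alpha}\gamma(V_\varepsilon)\qquad\text{for all }\varepsilon>0,\ h\in H. \tag{4}
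$$

*Proof.* Assume statement 1, and let $M=\lim J_\varepsilon$. On $\mathbb R^n$, this is an everywhere finite limit of moment generating functions of symmetric measures. By tightness and uniform integrability it is again such a function. The $J_{1/k}$ are continuous and pointwise bounded, so by Baire's theorem they are uniformly bounded on some ball. The finite convex function $M$ is then bounded on that ball, and is therefore continuous.

Now assume statement 2.

*The induction.* Start with $n_1=1$, $\delta_1=1$ and the absolute value $q_1$ on $\mathbb R$. Whenever $q_k$ has been defined on $\mathbb R^{n_k}$, put
$$
Q_k=q_k(P_{n_k}g),\qquad \mu_k=\min_{|z|=1}q_k(z).
$$
At stage $k\ge2$, first choose $0<\delta_k\le\delta_{k-1}/2$ with $\delta_k^p\le2^{-k}\mu_{k-1}^p$. We take it so small that Lemma 2.3, with $\eta=1/k$ and $a'=1/(2k-1)$, applies to every $Q'$ with $d_{a_k}(Q_{k-1},Q')\le2\delta_k$.

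Next take $u_i\in\mathbb R^{n_{k-1}}$ from Lemma 1.4. Apply Lemma 2.1 to $q_{k-1}$, with $\theta=a_k/2$, to obtain $\tilde q_k$, $\omega_k$ and $L_k$. Apply Lemma 2.2 to $\tilde q_k$ and $\mathcal V=\{\pm v_{ij}\}$ to obtain $q_k$, $s_k$ and $F_k^\pm$. We let $\omega_k$ and $s_k$ act on a sequence through their own blocks of coordinates.

Choose $R\ge k$, and then $D$, so large that the following hold.

- (a) $\omega_k(h)\le\delta_k|h|$ and $a_ks_k(h)\le\delta_k|h|$ for all $h\in\ell^2$.
- (b) $\mathrm P(\omega_k(g)>\delta_k)+\mathrm P(s_k(g)>2)\le\delta_k$.
- (c) $|J^{\tilde q_k}_\varepsilon(h)-J^{q_{k-1}}_\varepsilon(h)|\le e^{|h|^2}/k$ for $\varepsilon\in I_k$ and all $h$.
- (d) $d_{a_k}(Q_{k-1},Q_k)\le\delta_k$.

To see that (c) and (d) can be arranged, let $\tilde Q_k$ be $\tilde q_k$ evaluated on the corresponding coordinates of $g$. Then $|\tilde Q_k^p-Q_{k-1}^p|\le\omega_k(g)^p$, which tends to zero in probability as $R\to\infty$. This gives (c) by Lemma 2.3. Property 1 of Lemma 2.2 gives $d_{a_k}(\tilde Q_k,Q_k)\le\mathrm E|s_k(g)-1|$, which tends to zero as $D\to\infty$.

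Each $q_k$ extends its predecessor, so $\mu_k$ is nonincreasing. Let $(X,q)$ be the completion of $\bigcup_k\mathbb R^{n_k}$, and let $x_i$ be the coordinate vectors.

*The Gaussian measure.* Let $x$ be finitely supported with $P_{n_k}x=0$. Induction on the blocks, using Lemma 2.1 and property 1 of Lemma 2.2, gives
$$
q(x)^p\le\sum_{j>k}\omega_j(x)^p+\sup_{j>k}\,(a_js_j(x))^p. \tag{5}
$$
The right side does not increase when coordinates are replaced by zero. By (b) and the Borel-Cantelli lemma, its value at $g$ tends to zero almost surely as $k\to\infty$. Hence $\sum g_ix_i$ converges almost surely.

For $h\in\ell^2$, (a) and (5) give $q(S(h-P_{n_k}h))^p\le2^{1-k}\mu_k^p|h|^p$. Therefore
$$
q(Sh)^p\ge\mu_k^p\big(|P_{n_k}h|^p-2^{1-k}|h|^p\big).
$$
If $h\neq0$, this is positive for large $k$. So $S$ is injective on $\ell^2$, and the law $\gamma$ of $Sg$ is a Gaussian measure.

*The limit.* Let $k\ge3$ and $\varepsilon\in I_k$. By (d), we have $d_{a_{k+1}}(Q_k,q(Sg))\le2\delta_{k+1}$. The choice of $\delta_{k+1}$ then gives $|J_\varepsilon-J_\varepsilon^{q_k}|\le e^{|h|^2}/k$. Combine this with property 2 at stage $k$, with (c), and with property 3 at stage $k-1$. At every $h$ we obtain
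$$
\min\Big\{F_k^-,\ e^{-\Delta_k}\frac{k-2}{k-1}F_{k-1}^-\Big\}-\frac{2e^{|h|^2}}k
\ \le\ J_\varepsilon\ \le\
\max\{F_k^+,F_{k-1}^+\}+\frac{4e^{|h|^2}}k. \tag{6}
$$
For fixed $h$, we have $\Delta_k(h)\to0$. By Lemmas 1.4 and 2.1 and the continuity of $M$,
$$
L_k\big((1\pm2/k)h\big)=(1+o(1))\,M\big((1\pm2/k)P_{n_{k-1}}h\big)\to M(h).
$$
The intervals $I_k$, $k\ge3$, cover $(0,1/5]$. Hence $J_\varepsilon(h)\to M(h)$ as $\varepsilon\to0$, and (3) gives statement 1.

Lastly, suppose $M(h)\le e^{C_0|h|^2}$. The same two lemmas give
$$
F_k^+(h)\le2\exp\big(4C_0|h|^2+(16|h|)^\alpha+|h|+2|h|^2\big).
$$
With (6), this proves (4) for $\varepsilon\le1/5$. For larger $\varepsilon$ the ratio is at most $1/\gamma(V_{1/5})$. ∎

### 2.3 Baum-Welch and Viterbi

By Theorem 2.4, $\exp(-\langle Ah,h\rangle/2)$ is an emission function for every bounded self-adjoint $A\le I$. The operator $A$ need not be positive.

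For observations $O_t\in H$ and posterior weights $w_t>0$, the Baum-Welch algorithm reestimates a state mean by maximizing $\sum_tw_t\log b(O_t-m)$ over $m\in H$. For a norm, Kashlak et al. (2022, Lemma 4.2 and Theorem 4.3) show that the weighted average of the observations is the only critical point and is the global maximum.

**Corollary 2.5.** *For every $0<p<1$, each of the following occurs for the THMM with emission function (1) on some separable $p$-Banach space.*

1. *The likelihood depends on neither the observations nor the state means.*
2. *The weighted average is the unique minimizer of the reestimation objective, and the likelihood is unbounded. With uniform initial and transition probabilities, the Viterbi algorithm assigns each observation to a state mean farthest from it in $H$.*
3. *For a single observation, the reestimation objective has two global maximizers and a critical point that is not a local maximum.*

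*Proof.* For the first two, take $M(h)=e^{|h|^2/2}$ and $M(h)=e^{|h|^2}$. These give $b\equiv1$ and $b(h)=e^{|h|^2/2}$.

For the third, take $M(h)=\cosh(2h_1)$. The critical points of $\log b$ are the vectors $(t,0,0,\ldots)$ with $t=2\tanh(2t)$. The two nonzero solutions are the global maximizers. At $t=0$ the second derivative in $h_1$ equals $3$. ∎

## 3 Wiener Measure on $L^p$

Let $0<p<1$, and let $\gamma$ be Wiener measure on $L^p[0,1]$. Write $\|x\|=(\int|x|^p)^{1/p}$ and $B(\varepsilon)=\{\|x\|\le\varepsilon\}$. Borel subsets of $C[0,1]$ are Borel in $L^p$. Here $H$ consists of the absolutely continuous $h$ with $h(0)=0$ and $|h|^2=\int h'^2<\infty$. We identify it with $\ell^2$ through an orthonormal basis.

Let $\mathcal S=\{h\in C^\infty[0,1]:h(0)=0\}$. For $h\in\mathcal S$, formula (3) holds with $\langle h,g\rangle$ replaced by
$$
h^*(x)=h'(1)x(1)-\int_0^1h''(\tau)x(\tau)\,d\tau .
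$$
Note that $h^*(v)=\langle h,v\rangle$ for $v\in H$.

The threshold comes from the following computation. A spike of width $w$ and integral one has $L^p$ size of order $\varepsilon=w^{1/p-1}$, and squared Cameron-Martin norm of order $w^{-3}$. The latter is negligible against the small ball exponent $\varepsilon^{-2}$ exactly when $p<2/5$.

### 3.1 Perturbing the Quasi-Norm

The first lemma is a standard consequence of the method of Kac (1951).

**Lemma 3.1.** *There is $c\in(0,\infty)$ such that, for every $\eta\in(0,\infty]$,*
$$
\lim_{\varepsilon\to0}\varepsilon^2\log\gamma\{\|x\|\le\varepsilon,\ \|x\|_\infty<\eta\}=-c.
$$

*Proof.* Let $W$ be Brownian motion and $T=\lambda^{2/(2+p)}$. By scaling,
$$
\mathrm E\big[e^{-\lambda\|W\|^p};\|W\|_\infty<\eta\big]=\mathrm E\Big[e^{-\int_0^T|W|^p};\ \sup_{[0,T]}|W|<\eta\sqrt T\Big].
$$
Replace $\eta\sqrt T$ by a fixed $r\in(0,\infty]$. By the Feynman-Kac formula, the logarithm of the right side is then asymptotic to $-\Lambda_rT$. Here $\Lambda_r$ is the lowest Dirichlet eigenvalue of $-\frac12\frac{d^2}{dx^2}+|x|^p$ on $(-r,r)$. As $\Lambda_r\downarrow\Lambda_\infty>0$, the logarithm of the left side is asymptotic to $-\Lambda_\infty\lambda^{2/(2+p)}$ for every $\eta$.

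We now use de Bruijn's Tauberian theorem (Bingham, Goldie and Teugels, 1987, Theorem 4.12.9). If $U\ge0$ and $\log\mathrm Ee^{-\lambda U}\sim-A\lambda^\kappa$ with $A>0$ and $0<\kappa<1$, then $\log\mathrm P(U\le u)\sim-A'u^{-\kappa/(1-\kappa)}$ as $u\to0$. The constant $A'>0$ depends only on $A$ and $\kappa$. Apply this to $\|W\|^p$ conditioned on $\|W\|_\infty<\eta$. ∎

**Lemma 3.2.** *Let $t>1$ and $\varepsilon_k=t^{-k}$. There is $\zeta>0$ with the following property. For all large $k$, let $\mathcal V_k$ be a finite list of vectors $v\in H$ with $\|v\|\le\zeta\varepsilon_k$ and $|v|\le\zeta/\varepsilon_k$. Suppose that, for each $h\in\mathcal S$, the average of $\cosh\langle h,v\rangle$ over $\mathcal V_k$ has a finite limit $M(h)$. Then there is a continuous quasi-norm $q$ with $t^{-3}\|x\|\le q(x)\le\|x\|$ such that $J_\varepsilon(h)\to M(h)$ for all $h\in\mathcal S$.*

*Proof.* Put $e_k(a)=\exp(-a\varepsilon_k^{-2})$, and fix $ct^{-4}<c_1<c_2<ct^{-2}$. Choose $\zeta$ with $t^{2p}+\zeta^p\le t^{3p}$ and $ct^{-4}+\zeta^2/2<c_1$. All indices $k$ below are taken sufficiently large.

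By Lemma 3.1, if $\eta_k\to0$ slowly enough, the symmetric sets
$$
C_k=\{\|x\|\le t^2\varepsilon_k,\ \|x\|_\infty<\eta_k\}
$$
satisfy $\gamma(C_k)=e_k(ct^{-4}+o(1))$. For $v\in\mathcal V_k$, the Cameron-Martin formula gives
$$
v+C_k\subset B(t^3\varepsilon_k),\qquad \gamma(v+C_k)\ge e^{-|v|^2/2}\gamma(C_k)\ge e_k(c_1). \tag{7}
$$

*Small balls avoid fixed directions.* Let $\Sigma$ be the unit sphere of $L^p$ with metric $d(x,y)=\|x-y\|^p$, and write $\bar x=x/\|x\|$. We claim there is $r>0$ such that, for each compact $\mathcal K\subset\Sigma$ and all $k\ge k(\mathcal K)$,
$$
\gamma\{x\in B(t^4\varepsilon_k):d(\bar x,\mathcal K)\le r\}\le e_k(2c). \tag{8}
$$
By compactness of $[0,1]\mathcal K$, this set is covered by translates of $B(s)$, $s=t^4(2r)^{1/p}\varepsilon_k$, whose number does not depend on $k$. If two independent Brownian paths lie in one translate, their difference lies in $B(2^{1/p}s)$. So each translate has measure at most $\gamma(B(2^{1/p}s))^{1/2}$. For small $r$, Lemma 3.1 gives (8).

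*The sets that will carry the mass.* Let $(\theta_l)$ be dense in $\Sigma$. Let $l(k)\to\infty$ so slowly that (8) holds at index $k$ for $\Theta_k=\{\pm\theta_1,\ldots,\pm\theta_{l(k)}\}$.

Let $\Omega$ be the set of continuous paths with dyadic quadratic variation one. It is symmetric, has full measure, and meets each ray from the origin at most once. Put
$$
\Omega_k=\{x\in\Omega:\ \|x\|>\varepsilon_k,\ d(\bar x,\Theta_k)>r\}.
$$
By (7), (8) and Lemma 3.1, we have $\gamma((v+C_k)\cap\Omega_k)\ge10e_k(c_2)$ for $v\in\mathcal V_k$.

We now choose compact sets $A_v\subset(v+C_k)\cap\Omega_k$, one for each entry of the list. We require that all the sets $\pm A_v$ be disjoint and that
$$
1-1/k\le\frac{\#\mathcal V_k\cdot\gamma(A_v)}{e_k(c_2)}\le1 .
$$
They can be chosen one at a time. The earlier sets and their negatives occupy measure at most $2e_k(c_2)$. At least half of what remains lies in one of the half-spaces $\{\pm x(1)>0\}$. Inside that half we use that $\gamma$ is nonatomic and inner regular.

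Let $A_k$ be the union of the sets $\pm A_v$. Then $e_k(c_2)\le\gamma(A_k)\le2e_k(c_2)$. On $\pm A_v$ we have $|h^*(x)\mp\langle h,v\rangle|\le C_h\eta_k$. Therefore
$$
\mathrm E[e^{h^*}\mid A_k]\to M(h),\qquad h\in\mathcal S. \tag{9}
$$

*The quasi-norm.* As $A_j\subset\Omega$, the map $x\mapsto\bar x$ is a homeomorphism from $A_j$ onto a compact symmetric set $\mathcal K_j$. Let $U_j$ be the open $r_j$-neighbourhood of $\mathcal K_j$ in $\Sigma$, and let $Z_j=\{x:\bar x\in U_j\}\setminus A_j$. Choose $0<r_j\le r$ so small that $U_j$ misses the $r$-neighbourhood of $\Theta_j$ and
$$
\gamma(Z_j\cap B(t^4\varepsilon_k))\le2^{-j}e_k(c)\qquad\text{for all }k. \tag{10}
$$
For all but finitely many $k$, (10) follows from (8) whatever $r_j\le r$ is. For the remaining $k$, note that $\gamma(Z_j)\to0$ as $r_j\to0$, because the cone over $\mathcal K_j$ meets $\Omega$ only in $A_j$.

By Tietze's theorem and symmetrization, there is an even continuous $\rho_j:\Sigma\to[t^{-3},1]$ with $\rho_j=1$ off $U_j$ and $\rho_j(\bar x)=\varepsilon_j/\|x\|$ for $x\in A_j$. Define
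$$
q(x)=\|x\|\inf_j\rho_j(\bar x),\qquad q(0)=0 .
$$
The open $r$-balls about the $\theta_l$ cover $\Sigma$, and each meets only finitely many $U_j$. So the infimum is locally a finite minimum, and $q$ is continuous. It is a quasi-norm because it is absolutely homogeneous and equivalent to $\|\cdot\|$.

*The limit.* Let $\varepsilon_k\le\varepsilon<t\varepsilon_k$. Then $A_k\subset V_\varepsilon\subset B(t^4\varepsilon_k)$. If $x\in V_\varepsilon\setminus B(t\varepsilon_k)$, the infimum is attained at some $j$ with $\bar x\in U_j$. Either $x\in Z_j$, or $x\in A_j$ and $q(x)=\varepsilon_j$, which forces $j\ge k$. Hence
$$
\gamma(V_\varepsilon\setminus A_k)\le\gamma(B(t\varepsilon_k))+e_k(c)+2\sum_{j>k}e_j(c_2)\le e_k(c_3)
$$
for some fixed $c_3>c_2$. Since $e^{h^*}$ has all moments, Hölder's inequality shows that its integral over $V_\varepsilon\setminus A_k$ is $o(\gamma(A_k))$. Now (9) completes the proof. ∎

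### 3.2 The Threshold $p=2/5$

**Theorem 3.3.** *Let $\gamma$ be Wiener measure on $L^p[0,1]$, $0<p<1$, and let $0<\delta<1$.*

1. *If $p<2/5$, then for every admissible $M$ there is a continuous quasi-norm $q$ with $(1-\delta)\|x\|\le q(x)\le\|x\|$ for which $b(h)=e^{-|h|^2/2}M(h)$ on $\mathcal S$.*
2. *If $p=2/5$, there are $\mu>0$ and such a quasi-norm for which $b(h)=e^{-|h|^2/2}\cosh(\mu h''(1/2))$ on $\mathcal S$.*
3. *If $p>2/5$, every continuous quasi-norm equivalent to $\|\cdot\|$ gives $b(h)=e^{-|h|^2/2}$ for all $h\in\mathcal S$ with $h'(1)=0$.*

*Proof.* For the first two parts, we apply Lemma 3.2 with $t^{-3}=1-\delta$.

*Part 1.* Since $p<2/5$, we can choose $a$ with $p/(1-p)<a<2/3$. Fix $j$, and take $u_1,\ldots,u_m\in H$ from Lemma 1.4 with $n=k=j$.

Divide $[0,1]$ into $N$ equal intervals and let $w=\varepsilon_k^a$. For $u=u_i$, place at the midpoint of each interval a tent of base $w$ whose integral equals that of $u$ over the interval. Add a linear ramp from $0$ to $u(1)$ on $[1-w,1]$, and call the sum $v$. If $h\in\mathcal S$ has its first three derivatives bounded by $j$, then for large $k$,
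$$
|\langle h,v-u\rangle|=\Big|\int h''(v-u)\Big|\le j\big(2\|u\|_1/N+w|u(1)|\big).
$$
Fix $N$ large. Then for all large $k$ and all such $h$, the average of $\cosh\langle h,v\rangle$ is within $2/j$ of $M(P_jh)$.

With $j$ and $N$ fixed,
$$
\|v\|=O(w^{1/p-1})=o(\varepsilon_k),\qquad |v|=O(w^{-3/2})=o(1/\varepsilon_k).
$$
Letting $j=j(k)\to\infty$ slowly gives lists $\mathcal V_k$ that satisfy Lemma 3.2.

*Part 2.* Let $\mathcal V_k$ consist of one tent $v$, centred at $1/2$, with base $\varepsilon_k^{2/3}$ and integral $\mu=\zeta/4$. Then $\|v\|\le2\mu\varepsilon_k$ and $|v|=4\mu/\varepsilon_k$. Also $\langle h,v\rangle\to-\mu h''(1/2)$.

*Part 3.* By Lemma 3.1, there is $C$ with $\gamma(V_\varepsilon)\ge\exp(-C\varepsilon^{-2})$ for small $\varepsilon$. Let $v$ be the polygonal interpolation of the path $x$ on $n=\lceil\varepsilon^{-2}\rceil$ equal intervals. Then $|v|^2$ is $\chi^2_n$. Also $n^2\|x-v\|_2^2$ is a sum of $n$ independent copies of the squared $L^2$ norm of a Brownian bridge.

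By Chernoff's bound, there is $A$ such that both quantities are at most $An$ outside a set of measure $\exp(-3C\varepsilon^{-2})$. By the Cauchy-Schwarz inequality, this exceptional set contributes $o(1)$ to $J_\varepsilon(h)$.

On the rest of $V_\varepsilon$ we have, uniformly,
$$
\|x-v\|_2=O(\varepsilon),\qquad\|v\|=O(\varepsilon),\qquad|v|=O(1/\varepsilon).
$$
Let $m=\|v\|_\infty$. As $v(0)=0$, there is an interval on which $|v(\tau)|$ stays above $m/2$ and rises from $m/2$ to $m$. By the Cauchy-Schwarz inequality, its length is at least $m^2/(4|v|^2)$. Thus $m^{2+p}\le8\|v\|^p|v|^2=O(\varepsilon^{p-2})$, and
$$
\|x\|_1\le m^{1-p}\|v\|^p+O(\varepsilon)=O\big(\varepsilon^{(5p-2)/(p+2)}\big).
$$
For $p>2/5$ and $h'(1)=0$, it follows that $h^*\to0$ uniformly on this set. Hence $J_\varepsilon(h)\to1$. ∎

Both restrictions on the shifts are needed. For any $0<p<1$ and $\lambda>0$, Lemma 3.2 applies to the ramp from $0$ to $\lambda$ on $[1-\varepsilon_k,1]$. It produces the factor $\cosh(\lambda h'(1))$. So the emission function for Brownian motion with linear drift can be altered for every $p<1$. The next result shows that $\mathcal S$ cannot be replaced by $H$ in part 1.

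**Proposition 3.4.** *Let $\gamma$ be Wiener measure on $L^p[0,1]$, and let $q$ be a continuous quasi-norm equivalent to $\|\cdot\|$. If the limit (1) exists and is finite on all of $H$, then (2) holds.*

*Proof.* The function $\sup_kJ_{1/k}$ is finite, convex and lower semicontinuous on $H$, so it is locally bounded. Hence $M=\lim J_\varepsilon$ is continuous. Writing $h^*$ for the Wiener integral of $h'$, symmetry gives $J_\varepsilon(h)\ge\mathrm E[(h^*)^2\mid V_\varepsilon]/2$. Therefore $\mathrm E[(h^*)^2\mid V_{1/k}]\le C|h|^2$.

Applying this to point evaluations gives $\mathrm E[\|x\|_2^2\mid V_{1/k}]\le C$. By interpolation between $L^p$ and $L^2$, we get $\|x\|_1\to0$ in conditional probability. Uniform integrability then gives $M=1$ on $\{h\in\mathcal S:h'(1)=0\}$, which is dense in $H$. ∎

## 4 Theoretical Guarantees

For convex balls, the inequality of Anderson (1955) states that $\gamma(V_\varepsilon+h)\le\gamma(V_\varepsilon)$. We now show that a much weaker inequality implies (2), with no convexity assumption. We need the following result, which solves Talagrand's convexity problem through the equivalence of Song (2026). A random vector $Z$ is *$K$-subgaussian* if $\mathrm P(|\langle Z,v\rangle|\ge t)\le2\exp(-t^2/2K^2)$ for all unit vectors $v$ and all $t>0$.

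**Theorem 4.1 (Hua, Song and Tudose, 2026, Corollary 1.2).** *There is a universal $\kappa>0$ with the following property. For every $n$ and every centred $1$-subgaussian $Z$ in $\mathbb R^n$, the vector $\kappa Z$ has the law of $G_1+G_2+G_3$ for some coupling of three standard Gaussian vectors.*

**Theorem 4.2.** *Let $\gamma$ be a Gaussian measure on a $p$-Banach space, $0<p\le1$. Suppose that, for some $C$,*
$$
\gamma(V_\varepsilon+h)\le Ce^{C|h|^2}\gamma(V_\varepsilon)\qquad\text{for all }\varepsilon>0,\ h\in H.
$$
*Then the limit (1) exists and equals $e^{-|h|^2/2}$ for every $h\in H$. For each $p<1$, this statement becomes false if $|h|^2$ in the hypothesis is replaced by $|h|^\alpha$ with any $\alpha>2$.*

*Proof.* Let $Y=Y^\varepsilon$ be the sequence $g$ conditioned on $q(Sg)\le\varepsilon$. By (3),
$$
\mathrm Ee^{\langle h,Y\rangle}\le Ce^{(C+1/2)|h|^2}. \tag{11}
$$
So $P_nY$ is subgaussian, with a constant independent of $n$ and $\varepsilon$.

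Fix a coordinate $i$, and define $u^\varepsilon=\mathrm E[\operatorname{sign}(Y_i)Y]$ coordinatewise. For finitely supported $h$ we have $|\langle h,u^\varepsilon\rangle|\le\mathrm E|\langle h,Y\rangle|$. Hence the $u^\varepsilon$ form a bounded subset of $\ell^2$.

Take independent copies $Y^{(1)},\ldots,Y^{(m)}$ of $Y$ and put
$$
Z=\frac1m\sum_{l=1}^m\operatorname{sign}(Y^{(l)}_i)Y^{(l)}-u^\varepsilon .
$$
The vector $\sqrt m\,P_nZ$ is a normalized sum of independent centred subgaussian vectors. It is therefore $K$-subgaussian, with $K$ independent of $m$, $n$ and $\varepsilon$. By Theorem 4.1 and the definition of $\sigma_0$,
$$
\mathrm P\big(q(SP_nZ)\le K'm^{-1/2}\big)\ge7/10,\qquad K'=3^{1/p}\sigma_0K/\kappa .
$$
Since $SP_nZ\to SZ$ almost surely, the same bound holds for $SZ$. Each $SY^{(l)}$ has $p$-norm at most $\varepsilon$. Evaluating the $p$-triangle inequality at one outcome in this event gives
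$$
q(Su^\varepsilon)^p\le m^{1-p}\varepsilon^p+(K')^pm^{-p/2}.
$$
Letting $\varepsilon\to0$ and then $m\to\infty$, we find that $Su^\varepsilon\to0$.

By Section 1.1, every weak limit point $u$ of $u^\varepsilon$ as $\varepsilon\to0$ satisfies $Su=0$, and so $u=0$. In particular, $\mathrm E|Y_i|=u^\varepsilon_i\to0$. As $i$ was arbitrary, $\langle h,Y\rangle\to0$ in probability for finitely supported $h$. Uniform integrability, from (11), gives $J_\varepsilon(h)\to1$ for these $h$.

By (11), the convex functions $J_\varepsilon$ are uniformly bounded on bounded sets. They are therefore locally equi-Lipschitz, and the convergence extends to all of $H$.

For the final claim, apply Theorem 2.4 with $M(h)=e^{|h|^2/2}$. The resulting measure satisfies (4) and has $b\equiv1$. ∎

## 5 Future Investigations

### 5.1 Standard Quasi-Norms

The quasi-norms constructed in Theorem 3.3 are continuous, but we do not show that they are $r$-norms for any $r$. We also do not decide whether (2) can fail for some Gaussian measure under the unmodified quasi-norm of $\ell^p$ or $L^p$. By Theorem 4.2, a weak Anderson inequality for those balls would exclude this.

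### 5.2 Fractional Brownian Motion

For Hurst parameter $\nu$, a spike of width $w$ and integral one has squared Cameron-Martin norm of order $w^{-2-2\nu}$. Comparing this with the small ball exponent $\varepsilon^{-1/\nu}$ suggests the threshold $p=1/(1+2\nu+2\nu^2)$. We have proved this only for $\nu=1/2$.
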